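# Semi-Discrete Optimal Transport from Simplex Mixtures: Doubly Logarithmic Scaling and the Complexity of the Exact Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-discrete optimal transport asks for the cheapest way to move a distribution $\mu$ onto $n$ weighted sites. Its combinatorial algorithms gain one bit of accuracy per scale, and no polynomial exact algorithm has been known. We study the squared Euclidean cost in fixed dimension, with $\mu$ given explicitly as a mixture of $m$ affine images of uniform distributions on simplices of bounded dimension. This class contains all piecewise constant and piecewise linear densities on meshes, as well as point masses.

We compute a transport plan and weights of additive accuracy $\varepsilon$ with $(nm)^{O(1)}\log\log(\Delta^2/\varepsilon)$ arithmetic operations, where $\Delta$ is the diameter of the input. The bound involves no condition number, and its dependence on $\varepsilon$ is optimal for the weights. For rational input, it yields an exact algorithm with polynomially many arithmetic operations. In the Turing model, we show that locating a point in the optimal diagram, and comparing two optimal costs, are both polynomial-time equivalent to PosSLP, the sign problem for arithmetic circuits. Hardness already holds in the plane, for the uniform distribution on a union of disjoint trapezoids.

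## 1 Introduction

Let $\mu$ be a probability distribution with compact support $A\subset\mathbb R^d$. Let $\nu$ place masses $\nu_1,\dots,\nu_n>0$ on sites $B=\{b_1,\dots,b_n\}$, where $n\ge2$. A *transport plan* $\tau$ is a decomposition $\mu=\sum_i\tau_i$ into nonnegative measures with $\tau_i(A)=\nu_i$. Its cost is
$$\mathcal C(\tau)=\sum_i\int\|a-b_i\|^2\,d\tau_i(a).$$
We write OPT for the minimum cost, and call $\tau$ *$\varepsilon$-close* if $\mathcal C(\tau)\le\mathrm{OPT}+\varepsilon$. There are *optimal weights* $y\in\mathbb R^n$ such that optimal plans send each point $a$ to a site minimizing $\|a-b_i\|^2-y_i$ [4]. Thus the solution is described by a weighted Voronoi diagram. Let $\Delta$ be the diameter of $A\cup B$.

When $\mu$ is discrete, Orlin's algorithm [14] solves the problem exactly in strongly polynomial time. Agarwal, Raghvendra, Shirzadian and Yao carried cost scaling [1], and then augmenting paths [2], over to continuous $\mu$. In the plane, their algorithm takes $O(n^3(\Phi+n\log n)\log\frac\Delta\varepsilon)$ time, where $\Phi$ is the time needed to find the mass of a triangle. They point out that no exact algorithm is known. Running more scales does not give a polynomial one: as Section 5 shows, deciding which cell contains a point can require exponentially many bits of the weights.

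Newton's method can converge faster, under hypotheses. Kitagawa, Mérigot and Thibert [12] prove eventual superlinear convergence for Hölder densities that satisfy a Poincaré inequality, with constants that depend on the instance. For measures on unions of simplices, Mérigot, Meyron and Thibert [13] prove linear convergence for generic sites and strongly connected supports, at a rate obtained by compactness. Known hardness results concern growing dimension, where the problem is #P-hard [17].

**Input and model.** A *simplex mixture of order $r$* is a distribution $\mu=\sum_{k=1}^m c_k\mu_k$ with $c_k>0$. Here $\mu_k$ is the law of $\sum_{h=0}^{r_k}\lambda_hp_{k,h}$, where $\lambda$ is uniform on the standard simplex $\Sigma_k$ of dimension $r_k\le r$, and the points $p_{k,h}\in\mathbb R^d$ are arbitrary. Let $A_k$ be the convex hull of these points.

Repeating a point produces a density that is a monomial in barycentric coordinates. The class therefore contains all nonnegative piecewise linear densities, and all piecewise polynomial densities of bounded degree with nonnegative Bernstein coefficients. Components may overlap, be disconnected from each other, or have dimension below $d$.

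Throughout, $d$ and $r$ are constants, and implied exponents may depend on them. An *arithmetic operation* is an addition, subtraction, multiplication, division or comparison. The only built-in constants are rational, and neither roots nor rounding are available.

**Our Contributions.** Our main result reduces the dependence on the accuracy exponentially, uniformly over all instances.

**Theorem 1.1.** *Let $\mu$ be a simplex mixture of order $r$ in $\mathbb R^d$ with $m$ components, and let $\nu$ have $n$ sites. The data may be arbitrary real numbers. For $0<\varepsilon\le\Delta^2/4$, a deterministic algorithm computes an $\varepsilon$-close plan, and weights within $\varepsilon$ of optimal weights in the maximum norm, using*
$$(nm)^{O(1)}\log\log(\Delta^2/\varepsilon)$$
*arithmetic operations.*

The factor $\log\log(1/\varepsilon)$ is necessary even for two sites (Section 4). So this is the analogue of a strongly polynomial bound for a problem whose solution is irrational. In contrast with [2], we need an explicit $\mu$, and our polynomial in $n$ and $m$ is large. We have not optimized it.

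Doubly exponential accuracy is enough to answer exact questions.

**Theorem 1.2.** *In the setting of Theorem 1.1, suppose that every input number is a rational of at most $L\ge2$ bits. There is a canonical optimal weight vector $y^\circ$ with the following property. Using $(nm)^{O(1)}\log L$ arithmetic operations, one can compute rational $\tilde y$, $\tilde c$ and $\zeta>0$ such that, for every integer polynomial $\Psi$ whose degree and coefficient bit-length are at most $L$,*
$$\Psi(y^\circ,\mathrm{OPT})>0\iff\Psi(\tilde y,\tilde c)>\zeta .$$

In particular, we obtain the exact combinatorial structure of the optimal diagram, including its degeneracies.

The numbers in this algorithm can have exponentially many bits. To see whether this is avoidable, consider two decision problems on rational simplex mixtures.

- LOCATE: given an instance, a rational point $a$ and a site $b_i$, does $a$ lie in the cell of $b_i$ for the weights $y^\circ$?
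- COMPARE: given two instances, is the optimal cost of the first larger than that of the second?

PosSLP asks whether the integer computed from $1$ by a given circuit over $\{+,-,\times\}$ is positive [3].

**Theorem 1.3.** *For fixed $d,r\ge2$, LOCATE and COMPARE are polynomial-time Turing equivalent to PosSLP. Both are PosSLP-hard under many-one reductions even when $d=2$, the source is uniform on a union of disjoint trapezoids, and the optimal weights are unique up to a common shift.*

By [3], both problems therefore lie in the counting hierarchy. They lie in P if and only if unit-cost rational arithmetic adds nothing to polynomial time, which would also put the sum-of-square-roots problem in P.

We now outline the proofs. Whether two expanded Voronoi cells meet inside a simplex is governed by polynomially many affine functions of the weights. Their values at an optimum mark polynomially many *critical scales*. At a scale that is far from every critical scale, we first align the weights with all the near-degeneracies in sight. We then smooth the problem at a much finer scale and take one Newton step. The Brunn–Minkowski inequality keeps the smoothed Hessian stable edge by edge, and a maximum principle turns this into an error bound free of condition numbers. Near critical scales we fall back on combinatorial scaling. For hardness, we embed a circuit in a nonlinear resistor network and remove all crossings by planar duality.

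Several ingredients have precedents. Our halving step is a variant of [1], and our proximity lemma is in the spirit of [1, 10]. Skipping uneventful scales is central to the work of Orlin [14], Vavasis and Ye [18], and Végh [19], whose trial-and-error scheme for separable convex flows is the closest relative of ours. Smoothing semi-discrete transport by perturbing the weights appears in [17]. Simulating circuits by squarings and by tiny signals goes back to [3, 8, 16]. Equivalence to PosSLP was recently shown for discounted stochastic games [20].

## 2 Scaling Framework

Unmarked norms of weight vectors are maximum norms. The lemmas of this section are proved in Appendix A.

**Scores and slacks.** Define
$$u_i(a,y)=y_i+2\langle a,b_i\rangle-\|b_i\|^2,\qquad s_i(a,y)=\max_j u_j(a,y)-u_i(a,y).$$
The scores $u_i$ are affine in $(a,y)$. The cell of $b_i$ is $\{s_i=0\}$, and $\{s_i\le\delta\}$ is the $\delta$-expanded cell of [1, 2].

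**$\delta$-tightness.** A plan $\tau$ *certifies* that $y$ is *$\delta$-tight* if $s_i(\cdot,y)\le\delta$ holds $\tau_i$-almost everywhere, for every $i$. Let
$$\mathcal D(y)=\sum_i\nu_iy_i+\int\min_i\big(\|a-b_i\|^2-y_i\big)\,d\mu(a).$$
For every plan $\tau$,
$$\mathcal C(\tau)-\mathcal D(y)=\sum_i\int s_i(a,y)\,d\tau_i(a).\tag{1}$$
Hence a certifying plan is $\delta$-close, and $\mathcal D(y)\ge\mathrm{OPT}-\delta$ for $\delta$-tight $y$. The optimal weights are those with $\mathcal D(y)=\mathrm{OPT}$. Every optimal plan certifies that they are $0$-tight.

**Lemma 2.1** (TEST). *Given $y$ and $\delta$, one can decide whether $y$ is $\delta$-tight, and if so find a certifying plan, in $(nm)^{O(1)}$ operations.*

The plan is represented by a subdivision of each $\Sigma_k$ into polytopes, each of which is split among the sites in stated proportions.

**Trimming.** Optimal weights need not be unique, so an improved vector may have drifted far from the current one. The next lemma removes this drift.

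**Lemma 2.2** (TRIM). *Let $y$ be $\delta$-tight, and let $\tau'$ certify that $y'$ is $\delta'$-tight, where $0\le\delta'\le\delta$. Sort the entries of $y'-y$, and shorten to $\delta+\delta'$ every larger gap between consecutive entries. Shift the result so that its extreme entries sum to zero, and call it $z$. Then $\|z\|\le n\delta$, and $\tau'$ certifies that $y+z$ is $\delta'$-tight. This holds for any scores of the form $y_i+g_i(a)$.*

**Lemma 2.3** (HALVE). *From a $\delta$-tight $y$, one can compute a $\delta/2$-tight $y'$ with $\|y'-y\|\le n\delta$ in $(nm)^{O(1)}$ operations.*

**Contact forms.** For $i\ne j$, the least expansion at which cells $i$ and $j$ meet inside $A_k$ is
$$\gamma_{kij}(y)=\min_{a\in A_k}\max\{s_i(a,y),s_j(a,y)\}.$$

**Lemma 2.4.** *In $(nm)^{O(1)}$ operations one can list sets $\mathcal F_{kij}$, each consisting of $O(n^{r+1})$ affine functions of $y$, such that $\gamma_{kij}=\max_{\ell\in\mathcal F_{kij}}\ell$. Each function satisfies $|\ell(y)-\ell(y')|\le2\|y-y'\|$.*

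Let $\mathcal F$ be the union of these sets. We call its members *contact forms*, and put $N=|\mathcal F|=O(mn^{r+3})$.

**Smoothing.** Fix $\rho>0$. Draw $a$ from $\mu$, and add to each score independent noise that is uniform on $[0,\rho]$. Let $H_i(y)$ be the probability that site $i$ then has the highest score.

A *flow* is an antisymmetric matrix $g$, and $(\operatorname{div}g)_i=\sum_jg_{ij}$. The *Laplacian* with symmetric edge weights $w_{ij}$ maps $z$ to the divergence of the flow $w_{ij}(z_i-z_j)$.

**Lemma 2.5.** *The map $H$ is continuously differentiable. Its Jacobian is a Laplacian $\mathbf L(y)$ with edge weights $w_{ij}(y)=\sum_kc_kw^k_{ij}(y)$, and the following hold.*

- *(S1) $w^k_{ij}(y)=0$ if $\gamma_{kij}(y)\ge\rho$, and $w^k_{ij}(y)>0$ otherwise.*
- *(S2) For every $P\ge n+r$, the function $(w_{ij}^k)^{1/P}$ is concave on the convex set $\{\gamma_{kij}<\rho\}$.*
- *(S3) If $y^*$ is optimal, then $\nu-H(y^*)=\operatorname{div}g$ for a flow with $|g_{ij}|\le\rho\,w_{ij}(y^*)$.*
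- *(S4) $H(y)$ and $\mathbf L(y)$ can be computed exactly in $(nm)^{O(1)}$ operations.*

## 3 Algorithm

### 3.1 Overview

Put $P=n+r+N$, and let $\kappa_0$ be the least power of two that is at least $52P^5$. The algorithm maintains weights $y$, a scale $\delta$, and a *level* $e$ that sets the length of the next attempted step. Initially $y=0$, $\delta=\Delta^2$ and $e=0$.

While $\delta>\varepsilon/(2n)$, perform the following iteration.

1. *Attempt:* Set $\kappa=\kappa_0^{2^e}$. Compute $y'=\text{JUMP}(y,\delta,\kappa)$ as in Section 3.2. The iteration *succeeds* if JUMP returns a vector and TEST finds it to be $\delta/\kappa$-tight.
2. *Success:* Replace $y$ by the trimmed vector of Lemma 2.2. Set $\delta\leftarrow\delta/\kappa$ and $e\leftarrow e+1$.
3. *Failure:* If $e>0$, set $e\leftarrow e-1$. Otherwise apply HALVE $\log_2\kappa_0$ times, halving $\delta$ each time.

Finally, return $y$ and the plan that TEST finds for $(y,\delta)$.

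**Invariants.** Every slack is at most $\Delta^2$ when $y=0$. Lemmas 2.1–2.3 therefore give the following.

- (I1) The vector $y$ is $\delta$-tight.
- (I2) Each update by TRIM or HALVE moves $y$ by at most $n\delta$, and then divides $\delta$ by at least two.

### 3.2 JUMP Procedure

Given $(y,\delta,\kappa)$, put $R=2n\delta$ and $K=\kappa^2$.

1. Collect the nearly vanishing contact forms, $\mathcal S=\{\ell\in\mathcal F:|\ell(y)|\le3R\}$.
2. By solving a linear system, find the minimizer $x$ of
$$\|x-y\|_2^2+K^4\sum_{\ell\in\mathcal S}\ell(x)^2.$$
3. Compute $H(x)$ and $\mathbf L(x)$ for the smoothing width $\rho=R/K$.
4. Solve $\mathbf L(x)h=\nu-H(x)$, with $h$ set to zero at one vertex of each connected component of the graph $\{ij:w_{ij}(x)>0\}$. Return $x+h$, or report failure if there is no solution.

The procedure takes $(nm)^{O(1)}$ operations.

The smoothing width is much smaller than the distance to the optimum, so a Newton step from $y$ itself could use the wrong Hessian. Step 2 repairs this. The point $x$ need not be closer to the optimum than $y$, but the direction from $x$ to the optimum barely changes any nearly vanishing form. The following lemma, proved in Appendix B, is the core of the paper.

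**Lemma 3.1.** *Let $\kappa\ge\kappa_0$, and let $y^*$ be optimal with $\|y-y^*\|\le R$. Suppose that no contact form satisfies*
$$R/K^2<|\ell(y^*)|<RK^2 .$$
*Then JUMP returns a $\delta/\kappa$-tight vector.*

## 4 Algorithm Analysis

**Correctness.** Every iteration lowers the level or at least halves $\delta$, so the algorithm stops. For the analysis, continue from its output by applying HALVE forever. By (I2), the weights converge to some $y^*$, and at every moment
$$\|y-y^*\|\le2n\delta.\tag{2}$$
By (I1), (1) and the continuity of $\mathcal D$, the vector $y^*$ is optimal. At termination $2n\delta\le\varepsilon$, so both outputs have the required accuracy.

**Efficiency.** We compare the entire run with this single optimum $y^*$.

**Lemma 4.1.** *The algorithm performs $O(N\log\log(\Delta^2/\varepsilon))$ iterations.*

*Proof.* Define the *position* $\pi=\log_{\kappa_0}(\Delta^2/\delta)$. The loop runs while $\pi<X$, where
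$$X=\log_{\kappa_0}(2n\Delta^2/\varepsilon)\le1+\log_2(\Delta^2/\varepsilon).$$
A success at level $e$ adds $2^e$ to $\pi$, and a failure at level $0$ adds $1$. An iteration at level $e\ge1$ comes after some success at level $e-1$, so $2^{e-1}<X$. Hence only $O(\log\log(\Delta^2/\varepsilon))$ levels occur.

Give each form with $\ell(y^*)\neq0$ the *critical position*
$$\pi_\ell=\log_{\kappa_0}\big(2n\Delta^2/|\ell(y^*)|\big).$$
By (2) and Lemma 3.1, a failure at level $e$ implies $|\pi-\pi_\ell|<4\cdot2^e$ for some $\ell$. Charge the failure to the pair $(\ell,e)$.

Between two failures at level $e$, the position grows by at least $2^{e-1}$. This is immediate for $e=0$. For $e\ge1$, returning to level $e$ requires a success at level $e-1$. So each pair is charged at most $16$ times. Finally, the number of successes exceeds the number of failures by at most the final level. ∎

Each iteration takes $(nm)^{O(1)}$ operations, with the values of $\kappa$ obtained by squaring and then stored. This proves Theorem 1.1.

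**Optimality in $\varepsilon$.** Let $\mu$ have density $2a$ on $[0,1]$, and take sites $0$ and $1$ with equal masses. Optimal weights satisfy $y_1-y_2=\sqrt2-1$. After $T$ operations, every computed number is a rational with denominator at most $2^{2^{O(T)}}$. Since $|\sqrt2-p/q|=\Omega(q^{-2})$, accuracy $\varepsilon$ forces $T=\Omega(\log\log(1/\varepsilon))$. Hochbaum [9] identified a similar obstruction for convex allocation problems.

## 5 Applications to the Exact Problem

### 5.1 An Exact Algorithm

Let $\Omega=[-M,M]^d$, where $M$ is one more than the largest absolute coordinate in $A\cup B$. For $0<\eta\le1/2$, put
$$\mu^\eta=(1-\eta)\mu+\eta\cdot\mathrm{uniform}(\Omega).$$
This is a simplex mixture of order $\max(r,d)$ with $m+d!$ components. Let $\mathcal D^\eta$ be its dual function and $\mathrm{OPT}^\eta$ its optimal cost. The next lemma is proved in Appendix C.1.

**Lemma 5.1.** *The source $\mu^\eta$ has a unique optimal weight vector $y^\eta$ with $y_1^\eta=0$. As $\eta\to0$, the pair $(y^\eta,\mathrm{OPT}^\eta)$ converges to $(y^\circ,\mathrm{OPT})$, where $y^\circ$ is optimal for $\mu$. For $L$-bit input, the relation $c=\mathcal D^\eta(y)$ has a quantifier-free description by integer polynomials of degree $O(1)$ and bit-length $L(nm)^{O(1)}$.*

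This defines the canonical weights $y^\circ$.

We use the following consequence of quantifier elimination [5, Theorem 14.16] and Cauchy's root bound. Suppose that a subset of $\mathbb R$ is defined by a formula with $O(1)$ quantifier blocks and $v$ variables, using integer polynomials of degree at most $D\ge2$ and bit-length at most $b$. Then, regardless of the number of polynomials, each nonzero boundary point of the set has absolute value at least
$$2^{-bD^{v^{O(1)}}}.\tag{3}$$

*Proof of Theorem 1.2.* By Lemma 5.1, the maximizer $(y^\eta,\mathrm{OPT}^\eta)$ and its limit are definable with $O(1)$ quantifier blocks and $O(n)$ variables. Apply (3) to the singleton $\{\Psi(y^\circ,\mathrm{OPT})\}$. This number is either zero or larger than $2\zeta$ in absolute value, where $\zeta=2^{-2^{t_1}}$ and $t_1=(nm)^{O(1)}\log L$ does not depend on $\Psi$.

Next consider the numbers $\eta_0\in(0,1/2]$ with this property: for all $\eta\in(0,\eta_0]$, every $(y,c)$ within $\eta$ of $(y^\eta,\mathrm{OPT}^\eta)$ satisfies
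$$|\Psi(y,c)-\Psi(y^\circ,\mathrm{OPT})|\le\zeta.$$
By convergence, these numbers form a nonempty interval with left endpoint $0$. By (3), the interval contains $\eta=2^{-2^{t_2}}$ for some $t_2=(nm)^{O(1)}\log L$ that does not depend on $\Psi$.

Compute $\zeta$ and $\eta$ by repeated squaring. Apply Theorem 1.1 to $\mu^\eta$ with $\varepsilon=\eta/2$. Shift the resulting weights so that $\tilde y_1=0$, and let $\tilde c$ be the cost of the resulting plan. Then $(\tilde y,\tilde c)$ is within $\eta$ of $(y^\eta,\mathrm{OPT}^\eta)$, which gives the stated equivalence. ∎

Applying the theorem to $\Psi$ and $-\Psi$ gives the exact sign of $\Psi$. Vertices of a weighted Voronoi diagram are affine in the weights, with coefficients of $O(L)$ bits. So, after enlarging $L$ by a constant factor, these signs determine the diagram and decide LOCATE.

For COMPARE, apply (3) to the difference of the two optimal costs, and approximate each cost by Theorem 1.1. Any Boolean problem decided with polynomially many arithmetic operations lies in $\mathrm P^{\mathrm{PosSLP}}$ [3]. This proves the upper bounds of Theorem 1.3.

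### 5.2 Hardness in the Plane

Let a circuit compute the integer $X$. Replacing $X$ by $2X-1$, we may assume that $X\ne0$. For a vector $t$, write $t^2$ for its entrywise square, and let $\mathbf e_1$ be the first unit vector. We first encode the circuit by quadratic equations.

**Lemma 5.2.** *In polynomial time one can construct a set of $q\ge3$ coordinates arranged in layers, an output coordinate $\mathrm o$ in the last layer, and rational matrices $Q_g$ from each layer to the next, with the following property.*

*Let $W$ be any block tridiagonal matrix with subdiagonal blocks $Q_g$. Let $\Gamma\ge2$ bound its absolute row sums, and let $0<\sigma\le1/(8\Gamma^2)$. Then*
$$t=\sigma\mathbf e_1+Wt^2\tag{4}$$
*has a solution with $\|t\|_\infty\le2\sigma$, and in every such solution $t_{\mathrm o}$ has the sign of $X$.*

The dependency graph of (4) is far from planar, whereas adjacency between planar cells is planar. We overcome this by letting all signals pass through one planar resistor network, tuned so that every unwanted interaction cancels exactly.

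Consider a connected network with Laplacian $\mathbf L$ and $q$ vertex-disjoint oriented edges, called *ports*. Let $\chi$ be the signed vertex–port incidence matrix. The positive definite matrix $Z=\chi^{\mathsf T}\mathbf L^+\chi$ maps currents injected across the ports to the voltages across them.

**Lemma 5.3.** *Given a symmetric rational $q\times q$ matrix $M$ with $q\ge3$, one can construct in polynomial time a rational $\eta>0$ and a connected simple planar network, with positive rational conductances and $q$ ports, such that $Z_{ij}=\eta M_{ij}$ for all $i\ne j$.*

Both lemmas are proved in Appendix C. We now complete the proof of Theorem 1.3. Let $M$ have the blocks $Q_g$ below the diagonal, their transposes above it, and zeros elsewhere. Build the network of Lemma 5.3, and write $w_e$ for its conductances. Put $\theta_e=1/\eta$ on ports and $\theta_e=0$ on all other edges.

**The sites.** Extend the network to a maximal planar graph. Tutte's embedding and the Maxwell–Cremona lifting (see [15]) give, in polynomial time, rational points $b_v\in\mathbb R^2$ and rational heights whose lower convex hull has this graph. Let $y^0_v$ be $\|b_v\|^2$ minus the height of $v$.

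The sites of highest score at $a$ are then the vertices of the lower face supported with slope $2a$. So for each network edge $e=(v,v')$, linear programming finds a rational point $a_e$ at which exactly $v$ and $v'$ have the highest score under $y^0$.

**The source.** Near $a_e$, use the area-preserving coordinates
$$a=a_e+\xi\,\frac{b_{v'}-b_v}{2\|b_{v'}-b_v\|^2}+2\xi'\,(b_{v'}-b_v)^\perp .$$
In these coordinates, $u_{v'}(a,y^0)-u_v(a,y^0)=\xi$. Define the trapezoid
$$T_e=\Big\{|\xi|\le h,\ \ |\xi'|\le\tfrac h2(w_e-2\theta_e\xi)\Big\}.$$
Choose $h>0$ so small that $2\theta_eh<w_e$ and that, throughout $T_e$, both endpoints of $e$ outscore every other site by more than $h$. Polynomially many bits suffice for $h$. The trapezoids are then disjoint. Let $\mu$ be uniform on their union, whose area is $V=2h^2\sum_ew_e$.

Now let $\|z\|\le h/4$ and $t_e=z_v-z_{v'}$. Under the weights $y^0+z$, site $v$ receives the part $\xi\le t_e$ of $T_e$, and $v'$ receives the rest. The area received by $v$ has changed by $h(w_et_e-\theta_et_e^2)$. Let $\nu^0>0$ be the vector of cell masses at $y^0$, let $t=\chi^{\mathsf T}z$, and let $\Theta$ be the diagonal matrix of the port values $\theta_e$. The cell masses at $y^0+z$ are exactly
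$$\nu^0+\frac hV\big(\mathbf Lz-\chi\Theta t^2\big).\tag{5}$$

**The target.** Set
$$\nu=\nu^0+\frac hV\,\sigma\,\chi Z^{-1}\mathbf e_1 .$$
The matrix $W=Z\Theta$ agrees with $M$ off the diagonal, so Lemma 5.2 applies to it. Let $t$ be a solution of (4) given by that lemma, and put $z=\mathbf L^+\chi Z^{-1}t$. A sufficiently small $\sigma$ of polynomial bit-length ensures $\nu>0$ and $\|z\|\le h/4$. The reduction never computes $t$ or $z$.

We have $\chi^{\mathsf T}z=t$ and
$$\mathbf Lz=\chi Z^{-1}t=\sigma\chi Z^{-1}\mathbf e_1+\chi\Theta t^2.$$
So (5) equals $\nu$, and $y^0+z$ is optimal. Its plan cuts every trapezoid into two parts of positive area. This plan certifies every optimal weight vector, so it fixes the difference of the weights along every edge. The network is connected, so the optimal weights are unique up to a shift.

The point $a_{\mathrm o}$ lies in the cell of the tail of the output port exactly when $t_{\mathrm o}\ge0$, that is, when $X>0$. Hence LOCATE is hard.

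**Comparing costs.** Build a second, primed instance in which $\theta_{\mathrm o}$ is $0$. Use common values of $h$ and $\sigma$ that are small enough for both instances. The area $V$ does not change. Neither do the subdiagonal blocks of $W$, because $\mathrm o$ lies in the last layer. So $t'_{\mathrm o}$ also has the sign of $X$.

Put $G(z)=\mathcal D(y^0+z)-\mathcal D(y^0)$, and define $G'$ likewise. The gradient of $\mathcal D$ is $\nu$ minus the vector of cell masses. By (5), on the box $\|z\|\le h/4$,
$$G(z)-G'(z)=c\,(\chi^{\mathsf T}z)_{\mathrm o}^3,\qquad c=\frac{h}{3V\eta}.$$
Both functions attain their global maxima in this box. Evaluating at the two maximizers gives
$$c\,(t'_{\mathrm o})^3\le\max G-\max G'\le c\,t_{\mathrm o}^3 .$$
Thus $\mathrm{OPT}-\mathrm{OPT}'-\phi$ has the sign of $X$, where $\phi=\mathcal D(y^0)-\mathcal D'(y^0)$ is a rational computable in polynomial time.

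It remains to remove $\phi$. Translating all sites by a vector $p$ adds $\|p+\bar b-\bar a\|^2-\|\bar b-\bar a\|^2$ to the cost of every plan, where $\bar a$ and $\bar b$ are the means of $\mu$ and $\nu$. Every rational $s$ equals $(\frac{s+1}2)^2-(\frac{s-1}2)^2$. So rational translations of the two sets of sites can cancel $\phi$, and they leave the optimal plans unchanged. Hence COMPARE is hard, and Theorem 1.3 follows. ∎

## 6 Conclusion

For simplex mixtures and the quadratic cost, combinatorial scaling is needed only near polynomially many critical scales. The stretches between them can be crossed in doubly logarithmically many steps. This gives an exact algorithm in the arithmetic model, and in the Turing model the exact problem is equivalent to PosSLP. We leave two questions open. Does Theorem 1.1 hold for every nonnegative piecewise polynomial density? Does the hardness persist when $\mu$ is uniform on a square?

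## A Proofs Omitted from Section 2

We regard scores as affine functions on each $\Sigma_k$. Since $r$ is constant, an arrangement of polynomially many hyperplanes in $\Sigma_k$ can be built and triangulated in polynomially many operations. The masses of its full-dimensional cells, which we call *regions*, are then given by determinants. An affine function that is constant on $\Sigma_k$ contributes no hyperplane.

**Proof of Lemma 2.1.** Use the hyperplanes $u_j-u_i=\delta$. The set $\{i:s_i\le\delta\}$ is constant in the interior of each region. So $y$ is $\delta$-tight exactly when the masses of the regions can be routed to their permitted sites, meeting the demands $\nu_i$. A strongly polynomial flow algorithm [14] decides this and supplies the proportions. ∎

**Proof of Lemma 2.2.** The entries of $z$ span at most $(n-1)(\delta+\delta')$, which gives the norm bound. For tightness, it suffices to shorten one gap at a time.

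Let $S$ be the set of indices above the gap, and let
$$E=\{a:s_i(a,y)\le\delta\text{ for some }i\in S\}.$$
Since $y$ is $\delta$-tight, $\mu(E)\ge\nu(S)$. Take $a\in E$ with witness $i\in S$. For every $j\notin S$,
$$u_i(a,y')-u_j(a,y')\ge\text{gap}-\delta>\delta'.$$
So $\tau'$ sends all the mass of $E$ to $S$, and therefore sends no other mass to $S$.

Lower the weights on $S$ until the gap is $\delta+\delta'$. The displayed difference stays nonnegative. On $E$, the highest score is therefore still attained in $S$, and the slacks of the sites in $S$ are unchanged. The slacks of the sites outside $S$ do not increase anywhere. So $\tau'$ remains a certificate. ∎

**Proof of Lemma 2.3.** Put $h=\delta/2$ and
$$\hat s_i(a)=\min\{\lfloor s_i(a,y)/h\rfloor,\,2n\}.$$
These values are constant on the regions cut out by the hyperplanes $u_j-u_i=th$ for $t=1,\dots,2n$, and they are found by comparisons. Solve the discrete transport problem from the regions to the sites with costs $\hat s_i$ [14]. We obtain a plan $\tau'$ and dual weights $z$ such that, whenever $\tau'$ sends $a$ to $i$,
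$$\hat s_i(a)-z_i\le\hat s_j(a)-z_j\quad\text{for all }j.\tag{6}$$

For the scores $z_i-\hat s_i(a)$, this says that $z$ is $0$-tight. The zero vector is $2$-tight for these scores, because $y$ is $\delta$-tight. By Lemma 2.2, we may assume that the entries of $z$ lie in $[-(n-1),n-1]$.

Taking $j$ with $\hat s_j(a)=0$ in (6) gives $\hat s_i(a)\le2n-2$. So this value was not truncated, and $s_i(a,y)<h(\hat s_i(a)+1)$. Also $s_j(a,y)\ge h\hat s_j(a)$ for all $j$. With $y'=y+hz$, inequality (6) gives
$$u_j(a,y')-u_i(a,y')=s_i(a,y)-s_j(a,y)+h(z_j-z_i)<h .$$
Thus $y'$ is $h$-tight, and $\|y'-y\|\le n\delta$. ∎

**Proof of Lemma 2.4.** The quantity $\max\{s_i,s_j\}$ is the maximum of the $2n$ differences $u_l-u_{l'}$, where $l\le n$ and $l'\in\{i,j\}$. By the minimax theorem, $\gamma_{kij}(y)$ is the maximum of
$$\beta+\sum\alpha_{ll'}(y_l-y_{l'})$$
over all $(\alpha,\beta)$ such that $\alpha$ is a probability vector and
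$$\beta\le\sum\alpha_{ll'}\big(u_l(p_{k,h},0)-u_{l'}(p_{k,h},0)\big)\qquad(0\le h\le r_k).$$
This pointed polyhedron does not depend on $y$. Each vertex has at most $r+1$ nonzero entries of $\alpha$, so its $O(n^{r+1})$ vertices can be enumerated. Each vertex gives one affine function. The Lipschitz bound holds because $\alpha$ is a probability vector. ∎

**Proof of Lemma 2.5.** Let $f=\rho^{-1}\mathbf 1_{[0,\rho]}$ be the density of the noise, and let $F$ be its distribution function. For a score vector $u$, put
$$p_i(u)=\int f(t-u_i)\prod_{l\ne i}F(t-u_l)\,dt,$$
$$q_{ij}(u)=\int f(t-u_i)f(t-u_j)\prod_{l\ne i,j}F(t-u_l)\,dt .$$
Then $H_i(y)=\int p_i(u(a,y))\,d\mu(a)$. Each $q_{ij}$ is bounded and continuous, and $\partial p_i/\partial u_j=-q_{ij}$ for $j\ne i$. Since $\sum_ip_i=1$, we also have $\partial p_i/\partial u_i=\sum_{j\ne i}q_{ij}$. This proves the first claim, with $w^k_{ij}(y)=\int q_{ij}(u(a,y))\,d\mu_k(a)$.

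*(S1).* Apart from endpoints, the integrand of $q_{ij}$ is positive exactly when $\max_lu_l<t<\min(u_i,u_j)+\rho$. So $q_{ij}>0$ exactly when $\max(s_i,s_j)<\rho$. This condition defines a relatively open subset of $\Sigma_k$, which is nonempty exactly when $\gamma_{kij}<\rho$.

*(S2).* Up to a factor independent of $y$, the weight $w^k_{ij}(y)$ is the volume of the set of $(\lambda,t,(\xi_l)_{l\ne i,j})$ that satisfy
$$\lambda\in\Sigma_k,\qquad t-u_i,\ t-u_j\in[0,\rho],\qquad \xi_l\in[0,\rho],\qquad u_l+\xi_l\le t .$$
These constraints are affine jointly in $(y,\lambda,t,\xi)$. The sets are therefore parallel sections of one convex set, and they have dimension $r_k+n-1\le P$. The Brunn–Minkowski inequality gives the claim.

*(S3).* Let $\tau^*$ be an optimal plan, and put $G_{ij}=\int p_j(u(a,y^*))\,d\tau_i^*(a)$. The row sums of $G$ are $\nu$ and its column sums are $H(y^*)$. So $g=G-G^{\mathsf T}$ has the required divergence.

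For $\tau^*_i$-almost every $a$, we have $u_i\ge u_j$. If $f(t-u_j)>0$, then $t-u_i\le\rho$, and hence $F(t-u_i)\le\rho f(t-u_i)$. Thus $p_j\le\rho\,q_{ij}$. It follows that $0\le G_{ij}\le\rho\,w_{ij}(y^*)$ for $i\ne j$, which bounds $|g_{ij}|$.

*(S4).* Cut $\Sigma_k\times\mathbb R$ by the $2n$ hyperplanes $t=u_l$ and $t=u_l+\rho$. The integrands vanish on unbounded cells. On each bounded cell they are polynomials of degree at most $n$ in at most $r+1$ variables. Triangulate the cell, map each piece to the standard simplex, and integrate monomial by monomial. ∎

## B Proofs Omitted from Section 3

We use the following maximum principle.

**Lemma B.1.** *Let $\mathbf L$ be a Laplacian with edge weights $w_{ij}\ge0$. Suppose that $\mathbf Lz=\operatorname{div}g$ with $|g_{ij}|\le\beta w_{ij}$. Then $|z_i-z_j|\le n\beta$ whenever $i$ and $j$ lie in the same component of the graph of positive weights.*

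*Proof.* Otherwise the sorted values of $z$ on some component have a gap larger than $\beta$. Let $S$ be the part of that component above the gap. Summing the equation over $S$ gives
$$\sum_{i\in S,\,j\notin S}w_{ij}(z_i-z_j)=\sum_{i\in S,\,j\notin S}g_{ij}.$$
The cut has positive weight. The left side exceeds $\beta$ times this weight, and the right side does not. ∎

**Proof of Lemma 3.1.** Call a form *small* if $|\ell(y^*)|\le R/K^2$, and *large* if $|\ell(y^*)|\ge RK^2$. Every form is one or the other. Since $|\ell(y)-\ell(y^*)|\le2R$, the set $\mathcal S$ consists exactly of the small forms.

*Alignment.* At $y^*$, the objective of Step 2 is at most $(n+N)R^2\le(P-1)^2R^2$. The same bound therefore holds at $x$, and so
$$\|x-y^*\|\le PR,\qquad |\ell(x)-\ell(y^*)|\le PR/K^2\quad(\ell\in\mathcal S).\tag{7}$$

Put $y(t)=y^*+t(x-y^*)$ and $T=K/(2P)$, and let $|t|\le T$. By (7), a small form satisfies
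$$|\ell(y(t))|\le R/K^2+\rho/2<\rho.$$
A large form changes by at most $2TPR=KR$. It therefore keeps its sign, and its absolute value stays above $\rho$.

Call a triple $(k,i,j)$ *separated* if some large form in $\mathcal F_{kij}$ is positive at $y^*$. Call it *touching* otherwise. We have shown the following.

- A separated triple has $\gamma_{kij}(y^*)\ge RK^2$, and $\gamma_{kij}(y(t))>\rho$ for all $|t|\le T$.
- A touching triple has $\gamma_{kij}(y(t))<\rho$ for all $|t|\le T$.

*Stability of the edge weights.* By (S1), separated triples contribute nothing along this segment. For a touching triple, $\varphi(t)=w^k_{ij}(y(t))^{1/P}$ is positive and concave on $[-T,T]$, by (S1) and (S2). For $|t|\le1$, concavity gives
$$\varphi(t)\ge(1-1/T)\varphi(0),\qquad \varphi(t)\le2\varphi(0)-\varphi(-t)\le(1+1/T)\varphi(0).$$
Raise these bounds to the power $P$ and sum over $k$. With $\vartheta=2P/T=4P^2/K\le1/4$, we obtain
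$$|w_{ij}(y(t))-w_{ij}(y^*)|\le\vartheta\,w_{ij}(y^*)\qquad(0\le t\le1).$$
Write $w_{ij}=w_{ij}(x)$ and $\mathbf L=\mathbf L(x)$. Since $x=y(1)$, it follows that
$$w_{ij}(y^*)\le\tfrac43w_{ij},\qquad|w_{ij}(y(t))-w_{ij}|\le3\vartheta w_{ij}\quad(0\le t\le1).\tag{8}$$

*The Newton step.* Let $\bar{\mathbf L}=\int_0^1\mathbf L(y(t))\,dt$, so that $H(x)-H(y^*)=\bar{\mathbf L}(x-y^*)$. Then
$$\nu-H(x)+\mathbf L(x-y^*)=\big(\nu-H(y^*)\big)+(\mathbf L-\bar{\mathbf L})(x-y^*).$$
By (S3), (7) and (8), the right side is the divergence of a flow $g$ with
$$|g_{ij}|\le\big(\tfrac43\rho+6\vartheta PR\big)w_{ij}\le\beta w_{ij},\qquad\text{where }\beta=26P^3R/K .$$
In particular, $\nu-H(x)$ sums to zero on every component, so Step 4 has a solution $h$.

Put $y'=x+h$ and $z=y'-y^*$. Then $\mathbf Lz=\operatorname{div}g$. By Lemma B.1, entries of $z$ in the same component differ by at most
$$n\beta=52n^2P^3\delta/\kappa^2\le\delta/\kappa .$$
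Each component has a vertex where $h=0$, and there $|z_i|\le PR$ by (7). Hence $\|z\|\le(P+1)R$.

*Tightness.* We show that any optimal plan certifies $y'$. Let $a\in A_k$ satisfy $s_i(a,y^*)=0$. For $j\ne i$,
$$u_j(a,y')-u_i(a,y')=z_j-z_i-s_j(a,y^*).$$
If $i$ and $j$ lie in the same component, this is at most $\delta/\kappa$. Otherwise $w_{ij}=0$, so $(k,i,j)$ is separated by (S1). Then
$$s_j(a,y^*)\ge\gamma_{kij}(y^*)\ge RK^2\ge2\|z\|,$$
and the difference is at most $0$. Thus $s_i(a,y')\le\delta/\kappa$. ∎

## C Proofs Omitted from Section 5

### C.1 Canonical Weights

**Proof of Lemma 5.1.** *Uniqueness.* Let $y$ and $y'$ both maximize $\mathcal D^\eta$, and write $\psi_y(a)=\max_iu_i(a,y)$. Convexity gives $\psi_{(y+y')/2}\le(\psi_y+\psi_{y'})/2$. Optimality forces equality $\mu^\eta$-almost everywhere, and hence on all of $\Omega$ by continuity.

So at each $a\in\Omega$, a site of highest score for the midpoint also has the highest score for both $y$ and $y'$. The continuous function $\psi_{y'}-\psi_y$ thus takes finitely many values on $\Omega$, and is a constant $c$. An optimal plan sends to each site $i$ some point at which $i$ has the highest score for both vectors. Hence $y'_i-y_i=c$ for every $i$.

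*Description.* Break ties by index. Up to a null set, the part of $\Sigma_k$ assigned to site $i$ is a polytope whose constraints have fixed normals and right-hand sides affine in $y$. A constraint with zero normal is a condition on $y$ alone. By Cramer's rule, each candidate vertex is affine in $y$, with coefficients of $O(L)$ bits.

Fix the sign of every constraint at every candidate vertex. This restricts $y$ to a convex set on which the face lattices are constant, so we can use fixed oriented triangulations. On this set, $\mathcal D^\eta(y)$ is a sum of $(nm)^{O(1)}$ polynomials in $(\eta,y)$, each of constant degree and with $O(L)$-bit coefficients. Clearing denominators and taking the disjunction over all sign patterns gives the description.

*Convergence.* Every optimal cell meets $\Omega$, so $\|y^\eta\|\le\operatorname{diam}(\Omega)^2$. A bounded semialgebraic function of $\eta$ has a limit at $0$. Since $\mathcal D^\eta\to\mathcal D$ locally uniformly, the limit maximizes $\mathcal D$, and the optimal values converge. ∎

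### C.2 Encoding a Circuit

**Proof of Lemma 5.2.** Write the circuit as $X_0=1,X_1,\dots,X_S=X$, where each $X_g$ is the sum, difference or product of two earlier values.

For $0\le g\le S$, layer $g$ has one coordinate for each $X_i$ and one for each $X_i+X_j$, with indices at most $g$ and $i<j$. Let $\bar v_g$ list these values, and let $\mathrm o$ be the coordinate of $X_S$ in layer $S$.

After multiplying linear terms by $X_0=1$, each entry of $\bar v_g$ is a quadratic form in $X_0,\dots,X_{g-1}$. The identity $2X_iX_j=(X_i+X_j)^2-X_i^2-X_j^2$ then gives a half-integer matrix $Q_g$ with $\bar v_g=Q_g\bar v_{g-1}^2$.

Before layer $0$, add layers $-S',\dots,-1$, where $S'=S+3$. Each has one coordinate, and $Q_g=(1)$ for $-S'<g\le0$. The first coordinate of the system is the one in layer $-S'$.

*Existence.* Since $4\Gamma\sigma^2\le\sigma/2$, the right side of (4) maps the cube $\|t\|_\infty\le2\sigma$ into itself. Brouwer's theorem gives a solution.

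*Decay.* Take any solution in the cube. Write $t^{(g)}$ for its part in layer $g$, and put $\rho_g=\max_{g'\ge g}\|t^{(g')}\|_\infty$. For $g>-S'$, tridiagonality gives
$$\rho_g\le\Gamma\rho_{g-1}^2\le\rho_{g-1}/2.$$
Hence $\rho_g=\|t^{(g)}\|_\infty$ for all $g$, and
$$\|t^{(g)}-Q_g(t^{(g-1)})^2\|_\infty\le\Gamma\rho_g^2\qquad(g>-S').\tag{9}$$

The first coordinate is at least $\sigma/2$. The right side of (9) is at most $\Gamma^3\rho_{g-1}^4\le\rho_{g-1}^2/2$, so $t^{(g)}>0$ for all $g\le0$. Moreover, $\Gamma\rho_g\le(\Gamma\rho_{g-1})^2$ and $\Gamma\rho_{-S'}\le1/\Gamma$. Thus $\omega=t^{(0)}$ satisfies
$$0<\omega\le\Gamma^{-2^{S+3}}.$$

*Simulation.* For $g\ge0$, put $v_g=t^{(g)}/\omega^{2^g}$, so that $v_0=\bar v_0=1$. By induction, both $v_g$ and $\bar v_g$ have norm at most $\Gamma^{2^g-1}$. By (9), the error $\epsilon_g=\|v_g-\bar v_g\|_\infty$ satisfies
$$\epsilon_g\le2\Gamma^{2^{g-1}}\epsilon_{g-1}+\Gamma^{2^{g+1}}\omega .$$
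Since $\epsilon_0=0$ and $\Gamma\ge2$, induction gives $\epsilon_g\le\Gamma^{2^{g+2}}\omega$. Hence $\epsilon_S<1$. Because $X$ is a nonzero integer, $t_{\mathrm o}$ has the sign of $X$. ∎

### C.3 A Planar Network with Prescribed Couplings

The *response matrix* of a network with boundary nodes maps boundary potentials to the currents entering at those nodes, when the potential is harmonic at all other vertices.

The *standard well-connected graph* $G_q$ is an explicit connected graph with $\binom q2$ edges, drawn in a disk with nodes $v_1,\dots,v_q$ on the boundary circle. We use two known facts about it.

- (E1) As the conductances of $G_q$ range over positive values, its response matrices are exactly the symmetric matrices with zero row sums whose noninterlaced minors have certain fixed strict signs [6, 7]; see also [11, Section 1]. A minor is noninterlaced if its rows and its columns lie in disjoint arcs of the circle.
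- (E2) The conductances are explicit ratios of products of Pfaffians built from the response matrix [11, Section 2.5 and Theorem 3]. For a rational response matrix they are therefore rational and computable in polynomial time.

**Proof of Lemma 5.3.** *A network with no couplings.* Give $G_q$ unit conductances, and let $\Lambda$ be its response matrix. Its dual in the disk has a boundary node $v_i^*$ between $v_i$ and $v_{i+1}$, with indices taken modulo $q$. Reflect the dual to the outside of the disk, and add the cycle $v_1v_1^*v_2v_2^*\cdots v_qv_q^*$. Give all new edges unit conductance. The result is connected and planar. Its ports are the edges $(v_i,v_i^*)$.

Choose any potentials $\alpha_i$ at the nodes $v_i$, and extend them harmonically to $G_q$. The resulting current is conserved at interior vertices, so it has a stream function on the dual. This function is unique up to a constant, and it is harmonic at interior dual vertices. Let $\beta_i$ be its value at $v_i^*$.

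Choose the sign of the stream function so that the current from $v_i$ into $G_q$ is $\beta_{i-1}-\beta_i$. Summing along the face of $v_i^*$ shows that the current from $v_i^*$ into the dual is $\alpha_{i+1}-\alpha_i$. Including the cycle, the total currents injected at $v_i$ and at $v_i^*$ are, respectively,
$$(\beta_{i-1}-\beta_i)+(\alpha_i-\beta_i)+(\alpha_i-\beta_{i-1})=2(\alpha_i-\beta_i),$$
$$(\alpha_{i+1}-\alpha_i)+(\beta_i-\alpha_i)+(\beta_i-\alpha_{i+1})=-2(\alpha_i-\beta_i).$$

So this potential is produced by port currents $J$ equal to twice the port voltages. Modulo constants, such potentials form a space of dimension $q$. The map from this space to $J$ is injective, because the network is connected. Every $J\in\mathbb R^q$ therefore occurs, and $Z=I/2$.

Let $UJ$ be the resulting vector $\alpha$, normalized to have sum zero. Since $\alpha$ was arbitrary, $U$ maps onto $\mathbf 1^\perp$. Constant $\alpha$ and constant $\beta$ show that $U\mathbf 1=0$. Hence $U$ is invertible on $\mathbf 1^\perp$.

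*Tuning the couplings.* Suppose that currents $\iota\in\mathbf 1^\perp$ are injected at the nodes $v_i$. By the symmetry of $\mathbf L^+$, the port voltages are $U^{\mathsf T}\iota$. The normalized potentials at the $v_i$ are $Y\iota$ for a symmetric operator $Y$ on $\mathbf 1^\perp$.

Now change the conductances of $G_q$, leaving all others fixed, so that its response matrix becomes $\Lambda+E$. Outside $G_q$, this has the same effect as injecting the extra currents $-E\alpha$ into the original network. Under port currents $J$, we get $\alpha=UJ-YE\alpha$, and the port voltages are $J/2-U^{\mathsf T}E\alpha$. For small $E$, the new network therefore has
$$Z=I/2-U^{\mathsf T}E(I+YE)^{-1}U.$$

Let $M'$ agree with $M$ off the diagonal and have zero row sums. On $\mathbf 1^\perp$, define
$$E_0=-\eta\,U^{-\mathsf T}M'U^{-1},\qquad E=E_0(I-YE_0)^{-1},$$
and set $E\mathbf 1=0$. Then $E$ is symmetric and $E(I+YE)^{-1}=E_0$. Hence $Z=I/2+\eta M'$, as required.

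It remains to realize $\Lambda+E$. The matrices $\Lambda$, $U$, $U^{-1}$ and $Y$ have polynomial bit-length. By (E1), each noninterlaced minor of $\Lambda$ is nonzero, so it has absolute value at least $2^{-q^{O(1)}}$. Near $\Lambda$, each minor is $2^{q^{O(1)}}$-Lipschitz. A sufficiently small $\eta$ of polynomial bit-length therefore makes all the inverses above exist and preserves the signs of all these minors.

By (E1) and (E2), we can compute positive rational conductances on $G_q$ with response matrix $\Lambda+E$. Finally, delete any loops and merge any parallel edges. ∎
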